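# Nonparametric Estimation of a Polarization Measure from Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson, Linton and Whang (2009) gave a limit theorem for the kernel estimator of the overlap of two densities from independent samples. They left open the case of time series whose densities agree on a set of positive measure, which we treat here. We take a stationary sequence without ties, arbitrary marginal densities, a bounded compactly supported kernel, and any bandwidth with $b\to0$ and $nb^d\to\infty$. The estimator is root-$n$ asymptotically normal about its mean if the strong mixing coefficients are $O(k^{-2})$. For absolutely regular sequences $O(k^{-a})$ with any $a>1$ is enough, while at $a=1$ the normalized variance can diverge. Under two mild further conditions we find the limiting variance, which corrects the 2009 formula even for independent data. Under stronger conditions on the dependence, the densities and the bandwidth, we obtain an explicit centering and confidence intervals that need no estimate of the contact set.

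*Some key words:* Grothendieck's inequality; Kernel estimation; Overlap coefficient; Strong mixing

*JEL Classification Number:* C13, C14, C22.

## 1 Introduction

Two groups are polarized to the extent that their outcome distributions have little in common. For densities $f,g$ on $\mathbb R^d$, the common part is measured by the overlap coefficient
$$\theta=\int\min\{f(x),g(x)\}\,dx$$
of Weitzman (1970), which Anderson (2004) proposed for the study of polarization. Anderson, Linton and Whang (2009), henceforth ALW, studied its kernel estimator $\hat\theta$. The problem is nonstandard when the contact set $\{f=g>0\}$ has positive measure. Their Theorem 1 states a normal limit after a bias term is removed. It assumes independent i.i.d. samples, densities with more than $d$ derivatives, margin and tail conditions, and $nb^{2d}\to\infty$. A later version is Anderson, Linton and Whang (2012); all our comparisons are with the 2009 text.

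ALW build on the limit theory for the $L_1$ error of a density estimator, due to Csörgő and Horváth (1988), Horváth (1991), Beirlant and Mason (1995), and Giné, Mason and Zaitsev (2003). Zaitsev (2014) gave rates, and Lee, Song and Whang (2013) treated one-sided functionals. All of this work concerns independent observations, and most of it uses Poissonization. For mixing data there are pointwise limit theorems (Robinson (1983)), limit theorems for the integrated squared error (Harel and Puri (1996)), and risk bounds (Viennet (1997), Dedecker and Merlevède (2017)). None of these covers $\hat\theta$. In their Section 6, ALW raise the time series problem and indicate a solution only for a contact set of measure zero.

We prove a limit theorem for strongly mixing sequences without ties, whatever the contact set. Normality about the mean needs no condition on the densities and only $b\to0$, $nb^d\to\infty$. It holds at the mixing rate $k^{-2}$, and at any rate $k^{-a}$ with $a>1$ if the sequence is absolutely regular. No rate of absolute regularity is used anywhere.

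The main difficulty is that strong mixing does not allow a block of data to be replaced by an independent copy. We show that the replacement is nevertheless valid inside the first two moments of an $L_1$ norm, with an error that does not depend on the bandwidth.

## 2 Estimation

We observe $W_i=(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has density $f$ and $Y_i$ has density $g$. With $K_b=b^{-d}K(\cdot/b)$, the estimator is
$$\hat\theta=\int_{\mathbb R^d}\min\{f_n,g_n\}=1-\tfrac12\|f_n-g_n\|_1,$$
$$f_n(x)=\frac1n\sum_{i=1}^nK_b(x-X_i),\qquad g_n(x)=\frac1n\sum_{i=1}^nK_b(x-Y_i).$$
The two series may depend on each other. An *observation* means any one of the vectors $X_i,Y_j$.

## 3 Asymptotic Properties

Let $C_{f,g}=\{f=g>0\}$, $C_f=\{f<g\}$ and $C_g=\{f>g\}$. Put $h=f-g$, $w=f+g$, $h_b=K_b*h$, and
$$\rho(t)=\int K(u)K(u+t)\,du\,/\,\|K\|_2^2 .$$
Let $\alpha(k)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over events $A$ determined by $(W_i)_{i\le0}$ and $B$ determined by $(W_i)_{i\ge k}$, with $\alpha(0)=1$. Let $\beta(k)\geq\alpha(k)$, $k\ge1$, be the total variation distance between the joint law of these two sequences and the product of their laws. Absolute regularity means $\beta(k)\to0$.

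ASSUMPTIONS.

(A1) $K$ is bounded and measurable, vanishes for $\|u\|>1/2$, and integrates to one.

(A2) $(W_i)_{i\in\mathbb Z}$ is strictly stationary, and almost surely no two observations coincide. For some $a\in(1,2]$, $\alpha(k)=O(k^{-a})$.

(A3) $b\to0$ and $nb^d\to\infty$.

(A4) Either $a=2$ or $\beta(k)\to0$.

(A5) (i) The conditional law of any observation given any other one is almost surely atomless. (ii) $\sqrt{nb^d}\,h_b(X_0)1(X_0\in C_{f,g})\to0$ in probability.

**Remarks.** ALW's assumptions imply A1–A5. The first alternative in A4 is not covered by the second, since even geometric strong mixing does not imply absolute regularity (Bradley (2005)). Condition A5(i) holds whenever pairs of observations have joint densities. Condition A5(ii) holds if almost every point of $C_{f,g}$ is interior to it. It also holds if $\sup|h_b-h|=O(b^s)$ and $nb^{2s+d}\to0$.

Define $p_0=\Pr(X_0\in C_{f,g})$ and
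$$\zeta_i=1(X_i\in C_f)+1(Y_i\in C_g)+\tfrac12\{1(X_i\in C_{f,g})+1(Y_i\in C_{f,g})\},$$
$$\kappa=\frac{\|K\|_2^2}{\pi}\int\Big\{\rho(t)\arcsin\rho(t)+\sqrt{1-\rho(t)^2}-1\Big\}dt,$$
$$v=\sum_{k\in\mathbb Z}\operatorname{cov}(\zeta_0,\zeta_k)+p_0\kappa .$$

**THEOREM 1.** *Let A1–A3 hold, and put $v_n=n\operatorname{var}(\hat\theta)$.*

*(a) The sequence $v_n$ is bounded.*

*(b) If A4 holds, then $E\exp\{it\sqrt n(\hat\theta-E\hat\theta)\}-\exp(-t^2v_n/2)\to0$ for every real $t$.*

*(c) If A5 holds, then $v_n\to v$.*

*Hence, under A1–A5,*
$$\sqrt n(\hat\theta-E\hat\theta)\Longrightarrow N(0,v).$$

**Remarks.**

1. Dependence enters $v$ only through the long run variance of $\zeta_i$. The term $p_0\kappa$ is the same for all processes, and $2\kappa$ is the variance constant of Giné, Mason and Zaitsev (2003). Since $\kappa>0$, we have $v>0$ whenever $p_0>0$.

2. Theorem 1 corrects ALW's variance. Let $p_f=\Pr(X_0\in C_f)$, $p_g=\Pr(Y_0\in C_g)$ and $\sigma_1^2=p_f(1-p_f)+p_g(1-p_g)$. They state the variance $p_0\sigma_0^2+\sigma_1^2$. Their constant $\sigma_0^2$ equals $\frac12+\kappa$, because $\min\{y,z\}=(y+z)/2-|y-z|/2$ and $\|K\|_2^2\int\rho=1$. For independent i.i.d. samples, computing $\operatorname{var}(\zeta_0)$ gives
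$$v=p_0\sigma_0^2+\sigma_1^2-p_0(p_f+p_g+p_0/2).\tag{1}$$
So their value is too large whenever $p_0>0$. Their equation (77) neglects the covariance between the contact set term and the Poisson count, but the linear part of the minimum makes that covariance of order one.

3. The restriction $a>1$ is sharp. Appendix B.1 gives a process with $\beta(k)=O(1/k)$, satisfying all the other conditions, for which $v_n\to\infty$.

We next replace $E\hat\theta$ by an explicit quantity. Let $\epsilon=(nb^d)^{-1/2}$, let $Z$ be standard normal, and define
$$\sigma^2(x)=\|K\|_2^2w(x),\qquad \sigma_b^2(x)=\int K^2(u)w(x-bu)\,du,\qquad \bar\sigma_b^2(x)=\int_{\|u\|\le1/2}w(x-bu)\,du,$$
$$a_n^*=-\frac{\sqrt n}2\int\big\{E|h_b+\epsilon\sigma_bZ|-|h|\big\}dx,\qquad \bar a_n=-(2\pi b^d)^{-1/2}\int_{\{f=g\}}\sigma_b\,dx .$$

ASSUMPTIONS. There are constants $c<\infty$ and $\gamma\in(0,1]$ for which the following hold.

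(A6) (i) Any observation has, given any other one, a conditional density bounded by $c$. (ii) There are integers $q=q_n\ge1$ with $q^2b^d\to0$ and $n^2\alpha(q)=O(1)$. (iii) $\int\min\{\bar\sigma_b,\eta\}\le c\eta^\gamma$ for all $\eta>0$ and all $n$, and $nb^{d(1+\gamma)/\gamma}\to\infty$.

(A7) $\sqrt n\|h_b-h\|_1\to0$, and $\int_{\{0<|h|\le\eta\}}\bar\sigma_b\le c\eta^\gamma$ for all $\eta>0$ and all $n$.

Under geometric mixing, A6(ii) holds if $b^d\log^2n\to0$. The integral bound in A6(iii) holds with $\gamma=1$ for compact supports. If the observations have $r>d$ moments, it holds with $\gamma=(r-d)/(r+d)$, by the Cauchy–Schwarz inequality outside the ball of radius $\eta^{-2/(r+d)}$.

**THEOREM 2.** *Under A1–A6, $\sqrt n(E\hat\theta-\theta)-a_n^*\to0$, and so*
$$\sqrt n(\hat\theta-\theta)-a_n^*\Longrightarrow N(0,v).$$
*If A7 also holds, then $a_n^*-\bar a_n\to0$.*

Given $b$, the constant $\bar a_n$ does not depend on the sample size, so it can be removed by extrapolation. Take $M$ consecutive blocks of length $m=\lfloor n/M\rfloor$. Compute $\hat\theta_1,\dots,\hat\theta_M$ on them with the same bandwidth $b$, and let $\bar\theta$ be their average. Define
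$$\hat\theta^{bc}=\hat\theta-\frac{\bar\theta-\hat\theta}{\sqrt{n/m}-1},\qquad \hat v=\frac mM\sum_{j=1}^M(\hat\theta_j-\bar\theta)^2 .$$
These are a generalized jackknife (Schucany, Gray and Owen (1971)) and a subseries variance estimator (Carlstein (1986)).

**THEOREM 3.** *Let A1–A7 hold, and let $M\to\infty$ slowly enough that $mb^{d(1+\gamma)/\gamma}\to\infty$. Then*
$$\sqrt n(\hat\theta^{bc}-\theta)\Longrightarrow N(0,v),\qquad \hat v\xrightarrow{p}v .$$

**Remarks.**

1. When $v>0$, the usual normal interval based on $\hat\theta^{bc}$ and $\hat v$ has the correct asymptotic coverage.

2. ALW's centering $a_n$ is $\bar a_n$ with $\sigma$ in place of $\sigma_b$. The two are interchangeable if $d=1$ and $\sqrt w$ has bounded variation. For $d\ge4$ they are not, even for normal densities; see Appendix B.2.

## 4 Comparison with Simulations

ALW's own simulations distinguish (1) from their formula. They use the uniform kernel, for which $\kappa=3/4-2/\pi$. The table shows $n$ times the square of their reported standard deviation of $\hat\theta$ at $n=1600$.

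| Design | Simulated | Formula (1) | ALW's formula |
|---|---|---|---|
| Their Table 1 (shifted uniforms, two bandwidths) | 0.167, 0.176 | 0.182 | 0.307 |
| Their Table 2 (equal normals, $d=1$) | 0.113 | 0.113 | 0.613 |

## 5 Extensions

The variance bound in Lemma A2 below uses no property of kernels. It holds for any bounded stationary $L_1$-valued sequence with $\alpha(k)=O(k^{-a})$, $a>1$.

One case remains open. For $1<a<2$ without absolute regularity, Theorem 1 gives the order of the variance and, under A5, its limit. We do not prove normality in that case.

## A Appendix

### A.1 Informal Discussion of the Proof Technique

The proof of Theorem 1 has three parts.

1. In $\|y+z\|_1$, the interaction between $y$ and $z$ is an inner product of two Hilbert space vectors whose squared lengths are of order $\|y\|_1$ and $\|z\|_1$. This is a form of the classical fact that $L_1$ has negative type. By Grothendieck's inequality, strong mixing controls such inner products in any dimension (Dehling and Philipp (1982)).

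2. A recursion over gap lengths, followed by a doubling argument in the style of Ibragimov (1975), turns this into a variance inequality.

3. We expand the norm over a few long blocks, as in the martingale decomposition of Yurinskii (1974). The variance inequality shows that each increment is nearly linear in its block. The coefficient is a predicted sign of $f_n-g_n$, which we analyze with a pointwise central limit theorem.

### A.2 Proof of the Main Theorems

A1–A3 are in force throughout, and $C$ denotes constants that do not depend on $n$. A prime on a random sum denotes an independent copy. Write $\operatorname{rms}(H)=(EH^2)^{1/2}$, $\langle y,s\rangle=\int ys$ and $w_b=|K_b|*w$. For finite $I\subset\mathbb Z$ let
$$\xi_i(x)=K_b(x-X_i)-K_b(x-Y_i)-h_b(x),\qquad S_I=\sum_{i\in I}\xi_i,\qquad \nu_I=b^d\epsilon S_I .$$
Then
$$\|\xi_i\|_1\le C,\qquad \|\xi_i\|_\infty+\|\xi_i\|_2^2\le Cb^{-d},\qquad E|\xi_i(x)|\le2w_b(x),$$
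and
$$\hat\theta=1-F/(2n),\qquad F=\|nh_b+S_{\{1,\dots,n\}}\|_1 .$$

Let $\mathcal C$ be the class of functionals $\Phi(y)=\text{const}+\int\phi_x(y(x))\,dx$ on $L_1$, where $\phi$ is jointly measurable and each $\phi_x$ is convex and 1-Lipschitz with $\phi_x(0)=0$. It contains $y\mapsto\|B+y\|_1$ for every $B\in L_1$. It is closed under translation and under the commuting operators $(\mathsf E_I\Phi)(y)=E\Phi(y+S_I)$.

Consider a *left side* $(W_i)_{i\le j}$ and a *right side* $(W_i)_{i\ge j+k}$. A function $H$ of the two has *size* at most $c_0$ if $H=\langle u_1,u_2\rangle$ identically. Here $u_1$ and $u_2$ are functions of the left and right sides respectively, with values in a separable Hilbert space, and $\sup\|u_1\|\sup\|u_2\|\le c_0$. Let $H^*$ be $H$ with the right side replaced by an independent copy.

**Lemma A1.** *(a) Size is subadditive and submultiplicative. If $H$ has size at most $c_0$, then*
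$$E\big|E[H-H^*\mid\text{left side}]\big|\le Cc_0\,\alpha(k).$$

*(b) Let $\pi$ be a $\sigma$-finite Borel measure on a Euclidean space. Let $u_1(z),u_2(z)$ be complex random functions determined by the two sides, with $L_2(\pi)$ norms at most $c_1,c_2$. Then $\int|\operatorname{cov}(u_1(z),u_2(z))|\,d\pi\le Cc_1c_2\alpha(k)$.*

*(c) Let the index set $L$ lie on one side and $I,J$ on the other, with $|L|,|I|\le N$. For $\Phi\in\mathcal C$, the variable $\Phi(S_L+S_J+S_I)-\mathsf E_I\Phi(S_L+S_J)$ has size at most $C\sqrt{N|I|}$.*

Fix $\vartheta\in(1/a,1)$ and put $\delta=\min\{(a\vartheta-1)/8,(1-\vartheta)/2\}$.

**Lemma A2.** *The following hold uniformly in $\Phi\in\mathcal C$ and in $b$.*

*(a) For every interval $I$, $\operatorname{var}\Phi(S_I)\le C|I|$.*

*(b) If $I$ is an interval, $L$ is disjoint from it, and $|I|+|L|\le N$, then*
$$\operatorname{rms}\{\Phi(S_L+S_I)-\mathsf E_I\Phi(S_L)\}\le C(|I|^{1/2}+N^{1/2-\delta}).$$

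*(c) An interval $I$ with $|I|\ge m$ can be partitioned into intervals $J$ with $m\le|J|<2m$ so that*
$$\operatorname{var}\Phi(S_I)\le C|I|m^{-\delta}+\sum_JE\{\Phi(B_J+S_J)-\Phi(B_J)\}^2 .$$
*Here $B_J$ is independent of $S_J$, and is a sum of mutually independent copies of sums $S_{J'}$ over disjoint subintervals $J'$ of $I$.*

Call a sequence of measures $\pi_n$ on $(\mathbb R^d)^r$ *admissible* if its $r$ marginals have densities bounded by functions $\bar w_n$ that converge in $L_1$ to a multiple of $w$. Convergence in $\pi_n$-measure means that $\pi_n\{|\cdot|>\eta\}\to0$ for each $\eta>0$.

For such a sequence, we may restrict every coordinate to $\{\bar w_n\le A,\ w\ge1/A\}$. The upper limit of the discarded mass tends to zero as $A\to\infty$, and the restricted marginal densities are at most $A$. Also, convergence in measure for $w(x)dx$ implies convergence in $\pi_n$-measure in each coordinate.

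Put
$$\Sigma_k(x,y)=E\xi_0(x)\xi_k(y),\qquad \Sigma^\circ(x,y)=\int K_b(x-z)K_b(y-z)w(z)\,dz,$$
$$\tilde\Sigma_k=\Sigma_k-1(k=0)\Sigma^\circ,\qquad c_n(x,y)=b^d\sum_{k\in\mathbb Z}|\Sigma_k(x,y)| .$$
Both marginals of $|\Sigma_k|$ and of $|\tilde\Sigma_k|$ are at most $Cw_b$, so these densities are admissible. Moreover $|\operatorname{cov}(\nu_I(x),\nu_I(y))|\le c_n(x,y)|I|/n$.

**Lemma A3.** *(a) For each $t\in\mathbb R^d$, in $L_1(dx)$,*
$$b^d\Sigma^\circ(x,x+bt)\to\rho(t)\sigma^2(x),\qquad b^d\sum_k|\tilde\Sigma_k(x,x+bt)|\to0 .$$
*Hence, in $L_1$, $c_n(x,x)\to\sigma^2(x)$, and $\operatorname{cov}(\nu_I(x),\nu_I(x+bt))\to\tau\rho(t)\sigma^2(x)$ if $|I|/n\to\tau$.*

*(b) We have $c_n\to0$ in measure for $w_b(x)w_b(y)\,dx\,dy$. Under A5(i) the same holds for $|\tilde\Sigma_k(x,y)|\,dx\,dy$, for each $k$.*

**Lemma A4.** *Let $\pi_n$ be admissible and $I=I_n\subset\{1,\dots,n\}$. The bounded Lipschitz distance between the law of $(\nu_I(x_1),\dots,\nu_I(x_r))$ and the centered normal law with the same covariance tends to zero in $\pi_n$-measure.*

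For a function $s$ with $|s|\le1$, let
$$\Gamma_k(s)=\iint s(x)s(y)\Sigma_k(x,y)\,dx\,dy,\qquad \Gamma(s)=\sum_{k\in\mathbb Z}\Gamma_k(s).$$
These are the autocovariances and the long run variance of the bounded sequence $\langle\xi_i,s\rangle$. Thus $|\Gamma_k(s)|\le C\alpha(|k|)$ and $0\le\Gamma(s)\le C$.

Let $\Psi(z)=E\operatorname{sgn}(z+Z)$, which is 1-Lipschitz, and let $Q_n$ be the centered cube of volume $\epsilon^{-1/2}$. For $\tau'>0$ define the predicted sign
$$s_{I,\tau'}(x)=\Psi\left(\frac{\nu_I(x)+h_b(x)/\epsilon}{\sigma(x)\sqrt{\tau'}}\right)1\{x\in Q_n,\ w(x)>0\}.$$

**Lemma A5.** *Let $I\subset\{1,\dots,n\}$ with $|I|/n\to\tau\ge0$. Then $\operatorname{var}\Gamma(s_{I,\tau'})\to0$. Under A5,*
$$E\Gamma(s_{I,\tau'})\to4\sum_k\operatorname{cov}(\zeta_0,\zeta_k)+\frac{4p_0\|K\|_2^2}\pi\int\rho(t)\arcsin\Big(\frac{\tau\rho(t)}{\tau+\tau'}\Big)dt .$$

We also use the Rosenthal inequality of Rio (2017, Theorem 6.3). For a bounded centered stationary sequence with summable $\alpha$ and for $p>2$, it bounds the $p$th absolute moment of a sum of $N$ terms by $C\{N^{p/2}+N\sum_{k<N}(k+1)^{p-2}\alpha(k)\}$. The constant depends only on $p$, the bound and $\sum\alpha(k)$. With $p=2a$ this gives, for every interval $I$,
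$$\sup_{|s|\le1}E|\langle S_I,s\rangle|^{2a}\le C|I|^a .\tag{2}$$

**Proof of Theorem 1.** Part (a) is Lemma A2(a). For the rest, fix an integer $M\ge2$. Constants $C$ will not depend on $M$, and $o(\cdot)$ refers to $n\to\infty$ with $M$ fixed.

*Step 1: blocks.* Let $k=\lceil\max\{n^\vartheta,n\epsilon^{1/2}\}\rceil$. Then $k=o(n)$ and $n\alpha(k)\to0$. Split $\{1,\dots,n\}$ into consecutive intervals $G_1,I_1,\dots,G_M,I_M$ with $|G_r|=k$ and $|I_r|\sim n/M$. Let $\mathcal G_{r-1}$ be generated by the data before $G_r$. Put
$$\Phi_M=\mathsf E_{G_1}\cdots\mathsf E_{G_M}\|nh_b+\cdot\,\|_1,\qquad \Phi_{r-1}=\mathsf E_{I_r}\Phi_r,$$
$$T_r=S_{I_1\cup\dots\cup I_{r-1}},\qquad D_r=\Phi_r(T_r+S_{I_r})-\Phi_{r-1}(T_r).$$
Applying Lemma A2(b) to each gap in turn and telescoping, we get
$$\operatorname{rms}\Big\{F-\Phi_0(0)-\sum_rD_r\Big\}=o(\sqrt n).\tag{3}$$

Let $s_r=s_{I_1\cup\dots\cup I_{r-1},\,1-r/M}$ for $r<M$, let $s_M=0$, and define
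$$L_r=\langle S_{I_r},s_r\rangle\,1\{\|S_{I_r}\|_2\le n\epsilon^{3/4}\}.$$
Sizes and stars with index $r$ refer to the gap $G_r$. By Lemma A1(c), $D_r$ has size at most $Cn$. Since $\|s_r\|_2\le\epsilon^{-1/4}$, $L_r$ has size at most $n\epsilon^{1/2}$.

*Step 2: first and second moments.* By Lemma A1(b), $E\|S_{I_r}\|_2^2\le Cnb^{-d}=Cn^2\epsilon^2$. The indicator in $L_r$ therefore vanishes with probability $O(\epsilon^{1/2})$. By (2) and Hölder's inequality,
$$E\big[\{L_r^*-\langle S'_{I_r},s_r\rangle\}^2\mid\mathcal G_{r-1}\big]=o(n)\tag{4}$$
uniformly over the past. Hence, again uniformly,
$$E[L_r^*\mid\mathcal G_{r-1}]=o(\sqrt n),\qquad E[L_r^{*2}\mid\mathcal G_{r-1}]=n\Gamma(s_r)/M+o(n).$$
Put $y_r=L_r/\sqrt n$ and $\omega_r=E\Gamma(s_r)/M\in[0,C/M]$. Lemmas A1(a) and A5 give
$$E\big|E[y_r\mid\mathcal G_{r-1}]\big|\to0,\qquad E\big|E[y_r^2\mid\mathcal G_{r-1}]-\omega_r\big|\to0.\tag{5}$$

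Now let $(H_r)$ be either $(L_r)$ or $(D_r-L_r)$. For $r'\le r$, the product $H_{r'}H_r$ has size at most $Cn^2$ across $G_r$. Decoupling therefore changes its mean by $o(n)$. We have $E[D_r^*\mid\mathcal G_{r-1}]=0$, so $E[H_r^*\mid\mathcal G_{r-1}]=o(\sqrt n)$ uniformly. Also $EH_r^{*2}=O(n)$ by Lemma A2(a) and (2). The cross terms are thus $o(n)$, and
$$E\Big(\sum_rH_r\Big)^2=\sum_rEH_r^{*2}+o(n).\tag{6}$$

*Step 3: linearization.* Let $r<M$ and condition on $\mathcal G_{r-1}$. Put $\tilde\Phi(y)=\Phi_r(T_r+y)-\langle y,s_r\rangle$, so that $\tilde\Phi/2\in\mathcal C$. The conditional mean square of $D_r^*-\langle S'_{I_r},s_r\rangle$ is $\operatorname{var}\tilde\Phi(S'_{I_r})$.

We have $\Phi_r(y)=E\|nh_b+R+y\|_1$, where $R$ is a sum of independent copies of $S_{I_{r+1}},\dots,S_{I_M}$ and $S_{G_1},\dots,S_{G_M}$. Let $\Delta_n(x)$ be the Kolmogorov distance between the law of $b^d\epsilon R(x)$ and $N(0,(1-r/M)\sigma^2(x))$. By Lemmas A3(a) and A4 and Pólya's theorem, $\Delta_n\to0$ in measure for $w(x)dx$.

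Take $x\in Q_n$ with $w(x)>0$. The derivative at $u$ of the integrand of $\tilde\Phi$ is $E_R\operatorname{sgn}\{(nh_b+R+T_r)(x)+u\}-s_r(x)$. Its modulus is at most
$$2\Delta_n(x)+\frac{b^d\epsilon|u|}{\sigma(x)\sqrt{1-r/M}}.\tag{7}$$
For every $x$ the modulus is at most 2.

Apply Lemma A2(c) with $m$ fixed. For $u$ between $B_J(x)$ and $B_J(x)+S_J(x)$ we have $b^d\epsilon|u|\le b^d\epsilon|B_J(x)|+Cm\epsilon$. Furthermore,
$$E\{b^d\epsilon B_J(x)\}^2\le c_n(x,x)|I_r|/n\to\sigma^2(x)/M\quad\text{in }L_1 .$$
Use (7), the independence of $B_J$ and $S_J$, and the bounds $\|S_J\|_1\le Cm$ and $E|S_J(x)|\le Cmw_b(x)$. Uniformly in $J$ and in the past,
$$E\{\tilde\Phi(B_J+S_J)-\tilde\Phi(B_J)\}^2\le Cm\,E|\tilde\Phi(B_J+S_J)-\tilde\Phi(B_J)|\le Cm^2(M-r)^{-1/2}+o(1).$$
There are at most $|I_r|/m$ intervals $J$. Taking $m=\lceil(M-r)^{1/4}\rceil$ and using (4), we obtain
$$\limsup_n n^{-1}E(D_r^*-L_r^*)^2\le CM^{-1}(M-r+1)^{-\delta/4}.$$
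For $r=M$ this holds by Lemma A2(a). Together with (3), (5) and (6) it gives
$$\limsup_n\operatorname{rms}\Big\{\frac{F-EF}{\sqrt n}-\sum_ry_r\Big\}\le CM^{-\delta/8},\qquad \limsup_n\Big|4v_n-\sum_r\omega_r\Big|\le CM^{-\delta/8}.\tag{8}$$

*Step 4: proof of (c).* In Lemma A5 the ratio $\tau/(\tau+\tau')$ for $s_r$ is $(r-1)/(M-1)$. So $\lim_n\sum_r\omega_r$ is a Riemann sum, up to $O(1/M)$. As $M\to\infty$ it tends to $4v$, because
$$\int_0^1\rho\arcsin(u\rho)\,du=\rho\arcsin\rho+\sqrt{1-\rho^2}-1 .$$
Now (8) gives $v_n\to v$.

*Step 5: proof of (b).* Let $\psi(y)=\min\{y^2,|y|^3\}$ and $p=\min\{3,2a\}>2$. We claim that
$$E\psi(y_r)\le CM^{-p/2}+o(1).\tag{9}$$
If $a=2$, then Lemma A1(a) and (2) give
$$Ey_r^4\le CM^{-2}+Cn^2\epsilon^2\alpha(k)\le CM^{-2}+C\epsilon,$$
which implies (9). Suppose instead that $\beta(k)\to0$. The function $y^2-\psi(y)$ is bounded, so its means at $y_r$ and $y_r^*$ differ by $o(1)$. The same is true of $y^2$, by Lemma A1(a). Hence $E\psi(y_r)\le E|y_r^*|^p+o(1)$, and (2) gives (9).

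By Taylor's formula, (5) and (9),
$$E\big|E[e^{ity_r}\mid\mathcal G_{r-1}]-e^{-t^2\omega_r/2}\big|\le C_tM^{-p/2}+o(1).$$
Successive conditioning yields
$$\big|Ee^{it\sum y_r}-e^{-t^2\sum\omega_r/2}\big|\le C_tM^{1-p/2}+o(1).$$
Combine this with (8) and let $M\to\infty$. ∎

**Proof of Theorem 2.** By A6(i), $w$ and $\bar\sigma_b$ are bounded. Also $\sigma_b\le C\bar\sigma_b$, $w_b\le C\bar\sigma_b^2$, and $\int\bar\sigma_b\le C$ by A6(iii).

Fix $x$ and put $u_i=b^d\epsilon\xi_i(x)$ and $U=\sum_{i=1}^nu_i$. Then $|u_i|\le C\epsilon$ and $f_n(x)-g_n(x)=h_b(x)+\epsilon U$. We show that for every 1-Lipschitz function $\lambda$,
$$|E\lambda(U)-E\lambda(\sigma_bZ)|\le C\min\{\bar\sigma_b,\epsilon\}+Cqb^d\bar\sigma_b .\tag{10}$$
Take $\lambda(u)=|u+h_b(x)/\epsilon|$, integrate over $x$, and multiply by $\sqrt n\epsilon=b^{-d/2}$. This gives
$$|\sqrt n(E\hat\theta-\theta)-a_n^*|\le Cb^{-d/2}\epsilon^\gamma+Cqb^{d/2}\to0,$$
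which is the first assertion.

To prove (10), let $V,\tilde V$ be distinct observations, or independent copies of observations. Then
$$2|K_b(x-V)K_b(x-\tilde V)|\le\{K_b^2(x-V)+K_b^2(x-\tilde V)\}\,1(\|V-\tilde V\|\le b).$$
With A6(i) this gives
$$nEu_i^2=\sigma_b^2\{1+O(b^d)\},\qquad nE|u_iu_j|\le Cb^d\sigma_b^2\quad(i\ne j).\tag{11}$$
If $\bar\sigma_b\le\epsilon$, then $E|U|\le2w_b/\epsilon\le C\bar\sigma_b$. If $\sigma_b\le\epsilon<\bar\sigma_b$, then $EU^2\le C\sigma_b^2+Cn^2\epsilon^2\alpha(q)\le C\epsilon^2$. In both cases (10) follows.

Suppose now that $\sigma_b,\bar\sigma_b>\epsilon$. We use Stein's method with two neighborhoods, as in Barbour, Karoński and Ruciński (1989). The equation
$$\sigma_b^2\chi'(u)-u\chi(u)=\lambda(u)-E\lambda(\sigma_bZ)$$
has a solution with $|\chi|\le2$, $|\chi'|\le1/\sigma_b$ and $|\chi''|\le2/\sigma_b^2$ (Chen, Goldstein and Shao (2011, Lemma 2.4), rescaled). With sums restricted to $1\le j\le n$, put
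$$\eta_i=\sum_{|j-i|<q}u_j,\qquad \tilde\eta_i=\sum_{|j-i|<2q}u_j,\qquad z_i=\sum_{|j-i|<2q}|u_j| .$$
From (11), $|u_j|\le C\epsilon$, $E|u_j|\le Cb^d\epsilon$ and $q^2b^d\to0$, we get
$$\sum_iEu_i\eta_i=\sigma_b^2\{1+O(qb^d)\},\quad \sum_iE|u_i\eta_i|\le C\sigma_b^2,\quad \sum_iE|u_i|z_i^2\le C\epsilon\sigma_b^2,\quad Ez_i\le C\epsilon.\tag{12}$$
Taylor's formula now gives
$$EU\chi(U)=\sum_iEu_i\chi(U-\eta_i)+\sum_iEu_i\eta_i\chi'(U-\tilde\eta_i)+O(\epsilon).\tag{13}$$

The arguments of $\chi$ and $\chi'$ here lie in an interval of length $Cn\epsilon$. Extend $\chi$ and $\sigma_b\chi'$ from that interval linearly to zero over a distance $\sigma_b$. Each extension $e$ satisfies the Carlson–Beurling bound on its Fourier transform,
$$\|\hat e\|_1\le C(\|e\|_2\|e'\|_2)^{1/2}\le C(n\epsilon/\sigma_b)^{1/2}\le C\sqrt n .$$
Each argument in (13) has the form $U_-+U_+$. The two parts lie before and after the multiplier $H\in\{u_i,u_i\eta_i\}$, at distance at least $q$. Three applications of the scalar mixing inequality give $|\operatorname{cov}(H,e^{itU_-}e^{itU_+})|\le C\|H\|_\infty\alpha(q)$.

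By Fourier inversion, factorizing all the expectations in (13) costs at most $Cn^{3/2}q\epsilon\alpha(q)$. This is $O(\epsilon)$, since $q\le\sqrt n$ for large $n$. By (12), replacing $E\chi'(U-\tilde\eta_i)$ with $E\chi'(U)$ costs a further $O(\epsilon)$. Hence
$$EU\chi(U)=\sigma_b^2E\chi'(U)+O(\epsilon+qb^d\sigma_b),$$
which proves (10).

For the second assertion, use $0\le E|z+Z|-|z|\le e^{-z^2/2}$ and $E|Z|=\sqrt{2/\pi}$ to get
$$|a_n^*-\bar a_n|\le\sqrt n\|h_b-h\|_1+Cb^{-d/2}\int_{\{h\ne0\}}\bar\sigma_b\,e^{-h^2/(C\epsilon^2)}dx .$$
Summing over the sets $\{(j-1)\epsilon<|h|\le j\epsilon\}$ and using A7, the integral is $O(\epsilon^\gamma)$. Both terms therefore tend to zero. ∎

**Proof of Theorem 3.** The preceding proofs apply to any sequence of sample sizes and bandwidths that satisfies the assumptions, and so to $(m,b)$. The variables $V_j=\sqrt m(\hat\theta_j-E\hat\theta_j)$ are identically distributed, with $V_1\Rightarrow N(0,v)$ and $EV_1^2\to v$. Thus $V_1^2$ is uniformly integrable.

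For bounded $\psi$, the variance of $M^{-1}\sum_j\psi(V_j)$ is $O(M^{-1}+\alpha(m))$. By truncation, $M^{-1}\sum V_j\to0$ and $M^{-1}\sum V_j^2\to v$ in probability. This proves $\hat v\xrightarrow{p}v$.

By Theorem 2 we then have $\sqrt m(\bar\theta-\theta)=\bar a_n+o_p(1)$ and $\sqrt n(\hat\theta-\theta)=\bar a_n+O_p(1)$. Hence
$$\frac{\sqrt n(\bar\theta-\hat\theta)}{\sqrt{n/m}-1}=\bar a_n+o_p(1),$$
and Theorem 2 gives the limit of $\hat\theta^{bc}$. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A1.** (a) For sums, balance the two norms and take direct sums. For products, take tensor products.

If $u_1,u_2$ are constant on finite partitions $(A_i),(B_j)$, then
$$EH-EH^*=\sum_{i,j}\{\Pr(A_i\cap B_j)-\Pr(A_i)\Pr(B_j)\}\langle u_{1i},u_{2j}\rangle .$$
With scalars in $[-1,1]$ in place of the vectors, this sum is at most $4\alpha(k)$ in modulus. Grothendieck's inequality says that passing to vectors in a Hilbert unit ball increases such a bound by at most a universal factor. So $|EH-EH^*|\le Cc_0\alpha(k)$, and approximation extends this to general $u_1,u_2$. This is the inequality of Dehling and Philipp (1982). To get the conditional form, multiply $u_1$ by the sign of the conditional expectation.

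(b) Multiply $u_1(z)$ by a deterministic function of modulus one that makes the covariance nonnegative. Then apply (a) in $L_2(\pi)$ to real and imaginary parts.

(c) The second derivative of $\phi_x$ is a measure $\mu_x$ of mass at most 2. For real $y$ let $e_y=1_{(-\infty,y]}-1_{(-\infty,0]}$. Then
$$\phi_x(y+z)-\phi_x(y)-\phi_x(z)=\iint e_y(u)\,e_z(t-u)\,du\,\mu_x(dt).$$
For functions $y,z\in L_1$, define $\iota_1(y)=e_{y(x)}(u)$ and $\iota_2(z)=e_{z(x)}(t-u)$ in $L_2(du\,\mu_x(dt)\,dx)$. These satisfy $\iota_j(0)=0$ and $\|\iota_j(y)-\iota_j(z)\|^2\le2\|y-z\|_1$, and
$$\Phi(y+z)-\Phi(y+\tilde z)=\Phi(z)-\Phi(\tilde z)+\langle\iota_1(y),\iota_2(z)-\iota_2(\tilde z)\rangle .$$
Take $y=S_L$, $z=S_J+S_I$ and $\tilde z=S_J+S_I'$, and average over $S_I'$. The first difference depends on one side only and is at most $C|I|$ in modulus. The inner product has size at most $C\sqrt{N|I|}$. ∎

**Proof of Lemma A2.** For $k\le N$ let
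$$\Theta_N(k)=\sup\operatorname{rms}\{\Phi(S_L+S_I)-\mathsf E_I\Phi(S_L)\}.$$
The supremum is over $\Phi\in\mathcal C$ and over sets with $|I|+|L|\le N$ such that some interval of length at most $k$ contains $I$ and misses $L$. Let $V(k)$ be the supremum of $\operatorname{sd}\Phi(S_I)$ over $\Phi\in\mathcal C$ and sets $I$ contained in an interval of length $k$. Both are nondecreasing in $k$ and at most $Ck$. Write $k^\dagger=\lceil k^\vartheta\rceil$.

*A recursion over gaps.* Take $I,L$ as above. Let $G_-,G_+$ be the parts of $L$ in the $k^\dagger$ positions just before and just after the interval containing $I$. Let $L_-,L_+$ be the remaining parts of $L$ on the two sides. In each of the two terms defining $\Theta_N(k)$, average out $G_-$ and then $G_+$. The total cost in rms is at most $4\Theta_N(k^\dagger)$, and what remains is
$$D=\tilde\Phi(S_{L_-}+S_I+S_{L_+})-\mathsf E_I\tilde\Phi(S_{L_-}+S_{L_+}),\qquad \tilde\Phi=\mathsf E_{G_-}\mathsf E_{G_+}\Phi .$$
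By Lemma A1(a) and (c), replacing $S_{L_-}$ with an independent copy changes $ED^2$ by at most $CNk\alpha(k^\dagger)$. Condition on that copy and do the same with $S_{L_+}$. Given both copies, the mean square is a variance, which is at most $V(k)^2$. Hence
$$\Theta_N(k)\le V(k)+C\{Nk\,\alpha(k^\dagger)\}^{1/2}+4\Theta_N(k^\dagger).$$
For $k\ge N^{1/4}$ the middle term is at most $CN^{1/2-\delta}$. For large $N$, a bounded number of steps $k\mapsto k^\dagger$ takes any $k\le N$ below $N^{1/4}$, where $\Theta_N\le CN^{1/4}$. Therefore
$$\Theta_N(k)\le CV(k)+CN^{1/2-\delta}.\tag{14}$$

*Cutting a sum in two.* Let $I_1$ precede $I_2$, both inside an interval of length $N$. Let $G$ be the part of $I_1$ in the $N^\dagger$ positions before $I_2$. Averaging out $G$ changes each of $\Phi(S_{I_1}+S_{I_2})$ and $\Phi(S_{I_1}+S'_{I_2})$ by at most $\Theta_N(N^\dagger)$ in rms.

After a constant is subtracted, $\mathsf E_G\Phi(S_{I_1\setminus G}+S_{I_2})$ has size at most $CN$. Decoupling therefore changes its variance by at most $CN^2\alpha(N^\dagger)\le CN^{1-2\delta}$. With (14),
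$$|\operatorname{sd}\Phi(S_{I_1}+S_{I_2})-\operatorname{sd}\Phi(S_{I_1}+S'_{I_2})|\le CV(N^\dagger)+CN^{1/2-\delta}.\tag{15}$$
For $H=\Phi(S_{I_1}+S'_{I_2})$, the Efron–Stein inequality gives
$$\operatorname{var}H\le E\operatorname{var}(H\mid S'_{I_2})+E\operatorname{var}(H\mid S_{I_1}).\tag{16}$$

*Doubling.* For $N=2^j$, (15) and (16) give
$$V(N)\le\sqrt2\,V(N/2)+CV(N^\dagger)+CN^{1/2-\delta}.$$
Put $A_j=\max_{i\le j}2^{-i/2}V(2^i)$. For large $j$ we get $A_j\le(1+C2^{-j\delta})A_{j-1}+C2^{-j\delta}$, so $A_j$ is bounded. Thus $V(k)\le C\sqrt k$. This proves (a), and (14) proves (b).

The two variances in (15) now differ by at most $CN^{1-\delta}$. For (c), halve $I$ as evenly as possible and apply (15) and (16). Repeat inside each conditional variance for as long as the length is at least $2m$. At a final interval $J$, the conditioning variables add up to $B_J$, and the conditional variance is at most the conditional mean of $\{\Phi(B_J+S_J)-\Phi(B_J)\}^2$. Splitting an interval of length $N$ costs $CN^{-\delta}$ per index. Over the nested intervals containing a given index, these costs sum to at most $Cm^{-\delta}$. ∎

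**Proof of Lemma A3.** (a) We have $b^d\Sigma^\circ(x,x+bt)=\int K(u)K(u+t)w(x-bu)\,du$. The first limit follows from continuity of translation in $L_1$.

Each $\tilde\Sigma_k$ is a signed sum of at most eight terms $EK_b(x-V)K_b(y-\tilde V)$, where $V,\tilde V$ are distinct observations or independent copies of observations. Since $V\ne\tilde V$ almost surely,
$$b^d\int E|K_b(x-V)K_b(x+bt-\tilde V)|\,dx\le C\Pr\{\|V-\tilde V\|\le(1+\|t\|)b\}\to0 .$$
For $k\ne0$, Lemma A1(b) gives $b^d\int|\Sigma_k(x,x+bt)|\,dx\le C\alpha(|k|)$. Dominated convergence in $k$ gives the second limit.

(b) Restrict the measure in question to $\{w_b(x)\le A,\ w_b(y)\le A\}$ and call it $\pi_n$. In both cases its density is at most $b^{-d}r_n(x)$ with $\int r_n\to0$. In the first case take $r_n=Ab^dw_b$. In the second, each term above is at most $Cb^{-d}E\{|K_b(x-V)|\psi_b(V)\}$ in modulus, where
$$\psi_b(V)=\sup_y\Pr(\|\tilde V-y\|\le b\mid V).$$
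By A5(i), $\psi_b(V)\to0$ almost surely.

For each $l$ it follows that $\int b^d|\Sigma_l|\,d\pi_n\le CA\int r_n\to0$. By Lemma A1(b) the same integral is at most $CA\alpha(|l|)$. Hence $\int c_n\,d\pi_n\to0$. Now let $A\to\infty$. ∎

**Proof of Lemma A4.** We adapt the Lindeberg argument of Rio (1995), integrating the errors over the points. We may assume that the marginal densities of $\pi_n$ are bounded. Fix $t\in\mathbb R^r$ and put
$$u_j=b^d\epsilon\,1(j\in I)\sum_{l=1}^rt_l\xi_j(x_l),\qquad U_j=\sum_{j'\le j}u_{j'},\qquad d_j=e^{iU_j}-e^{iU_{j-1}},\qquad \varphi_j=Ee^{iU_j}.$$
For every realization, $|d_j|\le|u_j|\le C\epsilon$ and $\int u_j^2\,d\pi_n\le C/n$. Let $\ell=\lceil\epsilon^{-1/3}\rceil$. Write $\approx$ for equality up to a term whose $L_1(\pi_n)$ norm is $o(1/n)$ uniformly in $j$.

Since $e^{iU_{j-1}}=1+\sum_{k\ge1}d_{j-k}$ and $Eu_j=0$,
$$\varphi_j-\varphi_{j-1}\approx i\sum_{k\ge1}Ed_{j-k}u_j-\tfrac12Ee^{iU_{j-1}}u_j^2 .$$
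By Lemma A1(b), the terms with $k>\ell$ have total norm at most $Cn^{-1}\sum_{k>\ell}\alpha(k)$. For $k\le\ell$ we have $d_{j-k}=iu_{j-k}e^{iU_{j-\ell-1}}+O(\ell\epsilon|u_{j-k}|)$. As $\ell^2\epsilon\to0$,
$$\varphi_j-\varphi_{j-1}\approx-\tfrac12Ee^{iU_{j-\ell-1}}H_j,\qquad H_j=u_j^2+2\sum_{k=1}^\ell u_{j-k}u_j .$$
The $L_2(\pi_n)$ norm of $H_j$ is at most $C\ell\epsilon/\sqrt n$. By Lemma A1(b),
$$\operatorname{cov}(e^{iU_{j-\ell-1}},H_j)=\sum_{k>\ell}\operatorname{cov}(d_{j-k},H_j)\approx0 .$$
Put $q_j=EH_j$. Then $|q_j|\le C\ell\epsilon^2$, $\int|q_j|\,d\pi_n\le C/n$, and $|\varphi_{j-\ell-1}-\varphi_{j-1}|\le C\ell\epsilon$. Therefore $\varphi_j=e^{-q_j/2}\varphi_{j-1}+R_j$ with $R_j\approx0$. Iterating,
$$|\varphi_n-e^{-\sum q_j/2}|\le e^{\sum|q_j|/2}\sum_j|R_j|\to0$$
in $\pi_n$-measure. Also $\int|\sum q_j-EU_n^2|\,d\pi_n\le C\sum_{k>\ell}\alpha(k)\to0$.

So for each $t$, the difference of the two characteristic functions tends to zero in measure. By Fubini's theorem, so does the integral of its modulus against $e^{-\|t\|^2}dt$. That integral metrizes weak convergence on the compact set of laws with second moment at most any given constant. The second moments are bounded in measure by Lemma A3(a), and the lemma follows. ∎

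**Proof of Lemma A5.** Write $s=s_{I,\tau'}$. Since $|\Gamma_k|\le C\alpha(|k|)$, it suffices to treat each $k$ separately. The variable $s(x)$ is a smooth function of $\nu_I(x)$, bounded by one, whose Lipschitz constant is bounded in measure. By Lemma A4, moments of products of such variables may be computed as if $\nu_I$ were Gaussian. The error tends to zero in any admissible measure.

For the first assertion, write
$$\operatorname{var}\Gamma_k(s)=\int\operatorname{cov}\{s(x)s(y),s(x')s(y')\}\,\Sigma_k(x,y)\Sigma_k(x',y')\,dx\,dy\,dx'\,dy' .$$
For jointly Gaussian vectors, the covariance of two functions with partial derivatives bounded by $A$ is at most $A^2$ times the sum of the absolute cross-covariances. Under $|\Sigma_k|\otimes|\Sigma_k|$, each cross pair, such as $(x,x')$, has density at most $Cw_b\otimes w_b$. By Lemma A3(b), the covariance in the integrand tends to zero in measure. It is bounded, so the integral tends to zero.

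Now assume A5. In measure for $w(x)dx$, $h_b/\epsilon$ tends to $+\infty$ on $C_g$, to $-\infty$ on $C_f$, and to 0 on $C_{f,g}$. Thus $Es\to\operatorname{sgn}h$ in measure, and $\operatorname{var}s(x)\to0$ in measure off $C_{f,g}$. Decompose
$$E\Gamma_k(s)=\Gamma_k(Es)+\iint\operatorname{cov}\{s(x),s(y)\}\,\{\tilde\Sigma_k+1(k=0)\Sigma^\circ\}(x,y)\,dx\,dy .$$

By the Lebesgue differentiation theorem and $\int w_b|Es-\operatorname{sgn}h|\to0$, the bounded variable $\langle\xi_i,Es\rangle$ converges in probability to the centered version of $\operatorname{sgn}h(X_i)-\operatorname{sgn}h(Y_i)=2-2\zeta_i$. Hence $\Gamma_k(Es)\to4\operatorname{cov}(\zeta_0,\zeta_k)$.

The term with $\tilde\Sigma_k$ tends to zero, by Lemma A3(b) and the Gaussian covariance bound.

In the term with $\Sigma^\circ$, substitute $y=x+bt$ with $\|t\|\le1$. For fixed $t$, the image of $w(x)dx$ under $x\mapsto(x,x+bt)$ is admissible. Both $\sigma(x+bt)-\sigma(x)$ and $1_{C_{f,g}}(x+bt)-1_{C_{f,g}}(x)$ tend to zero in measure. The signs of two centered normal variables with correlation $\varrho$ have covariance $(2/\pi)\arcsin\varrho$. Lemmas A3(a) and A4 therefore give, in measure,
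$$\operatorname{cov}\{s(x),s(x+bt)\}\to1_{C_{f,g}}(x)\,\frac2\pi\arcsin\Big(\frac{\tau\rho(t)}{\tau+\tau'}\Big).$$
Integrate against $b^d\Sigma^\circ(x,x+bt)$, using Lemma A3(a) and $\int_{C_{f,g}}\sigma^2=2p_0\|K\|_2^2$. Bounded convergence in $t$ completes the proof. ∎

## B Further Material

### B.1 The exponent one is excluded

Give each integer interval $\{i,\dots,i+l\}$, $l\ge0$, an independent Poisson number of marks with mean $2/\{(l+1)(l+2)(l+3)\}$. The expected number of marks on intervals containing both 0 and $k\ge0$ is $1/(k+1)$. Let $\varepsilon_i=1$ if $i$ lies in no marked interval, and $\varepsilon_i=0$ otherwise. Then
$$\operatorname{cov}(\varepsilon_0,\varepsilon_k)=e^{-2}(e^{1/(k+1)}-1),$$
so the sample mean satisfies $n\operatorname{var}(\bar\varepsilon)\to\infty$. Resampling, for the future only, the marks on intervals containing both 0 and $k$ makes past and future independent. Hence $\beta(k)\le2/(k+1)$.

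Given $(\varepsilon_i)$, draw all observations independently. Let $Y_i$ be uniform on $[0,1]$. Let $X_i$ be uniform on $[0,1]$ with probability $\varepsilon_i/2$, and uniform on $[2,3]$ otherwise. This preserves the mixing bound. Take $K\ge0$, $b\to0$ and $nb^2\to\infty$.

For $b<1$ we have $\hat\theta=\int_{-1/2}^{3/2}\{f_n-(f_n-g_n)^+\}$. On this interval put $\lambda=K_b*1_{[0,1]}$. Given $(\varepsilon_i)$, the variable $f_n(x)-g_n(x)$ has mean at most $-\lambda(x)/2$ and variance at most $C\lambda(x)/(nb)$. Since $EH^+\le\operatorname{var}(H)/|EH|$ when $EH<0$,
$$E[\hat\theta\mid(\varepsilon_i)]=\bar\varepsilon/2+O(1/(nb))$$
uniformly. Thus $n\operatorname{var}(\hat\theta)\to\infty$.

### B.2 The two centerings

Minkowski's inequality gives
$$|\sigma_b(x)-\sigma(x)|\le\|K\|_2\sup_{\|u\|\le b/2}\big|\sqrt{w(x+u)}-\sqrt{w(x)}\big| .$$
If $d=1$ and $\sqrt w$ has bounded variation, the integral of the right side is $O(b)$. Hence $\bar a_n-a_n=O(b^{1/2})$.

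Now let $f=g$ be standard normal, with independent i.i.d. samples. Take $b=n^{-1/(2d+1)}$ and a kernel allowed by ALW. Both their assumptions and A1–A7 hold. Let $T$ have the symmetric density $K^2/\|K\|_2^2$. Then
$$\sigma_b^2(x)=\sigma^2(x)\,E\exp(bx^\top T-b^2\|T\|^2/2).$$
Since $\sigma$ is proportional to the $N(0,2I_d)$ density, Taylor expansion gives
$$\int\sigma_b=\Big\{1+\tfrac14b^2E\|T\|^2+o(b^2)\Big\}\int\sigma .$$
So $\bar a_n-a_n$ has exact order $b^{2-d/2}$, which does not tend to zero when $d\ge4$.
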